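## ORDINAL OPTIMIZATION WITH CHOSEN SEEDS: SUPEREXPONENTIAL CONVERGENCE UNDER A FINITE MEAN

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We study how fast the probability of false selection in ordinal optimization can decay when each output is an unknown function of a random seed, the experimenter may choose the seeds, and the budget counts simulation runs. With independent seeds the decay is exponential for light-tailed outputs, and heavy tails can make it slower than any exponential. We show that one two-stage procedure makes it faster than every exponential, for every simulator whose outputs have finite means. No moment bound, smoothness or indifference zone is needed. The result holds for each fixed simulator as the budget grows, and is not uniform over simulators. We also solve the problem in which all seeds are chosen in advance. There, the best rate that a consistent procedure can guarantee over all simulators with given output distributions has a closed form, and it is zero if one relevant tail is heavy. The second stage is therefore necessary. Finally, no consistent procedure, however adaptive, achieves a prescribed superlinear exponent on all simulators.

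### 1 INTRODUCTION

Consider $d$ competing designs, or populations, and let $X_i$ be the output of one simulation run of population $i$. The means $\mu_i=EX_i$ are unknown, and $n$ runs are available for finding the smallest. Ordinal optimization selects the population with the smallest estimated mean. Its performance is measured by the probability of false selection, $P(FS)$.

For independent runs with light tails, Dai (1996) showed that $P(FS)$ decays exponentially in $n$. Glynn and Juneja (2004) computed the rate for general distributions and maximized it over allocations of the budget. They also sought to turn this decay into quick stopping rules, which reach error $\delta$ in $O(\log(1/\delta))$ runs.

Later work has found serious obstacles. The optimal rate cannot be attained at all instances by a procedure that must learn the distributions (Degenne 2023, Goldberger 2026). Tracking the optimal allocation can even force the rate to zero (Li and Wan 2026). Under power tails, sample means give only polynomial decay (Broadie, Han and Zeevi 2007, Blanchet, Liu and Zwart 2008). No other consistent rule is exponential on all heavy-tailed instances (Kagrecha, Nair and Jagannathan 2022). Quick stopping rules for unbounded outputs rely on prior information such as a known moment bound (Glynn and Juneja 2015, Agrawal, Juneja and Glynn 2020).

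These results treat a simulator as a source of independent samples. A simulator is in fact a function of random numbers that the experimenter supplies, and variance reduction routinely exploits this. In this paper we ask for the best possible decay when the seeds may be chosen and the function remains a black box. The answer has three parts.

First, suppose that all seeds are chosen before any output is seen. This covers common random numbers, antithetic and Latin hypercube sampling, randomized quasi-Monte Carlo and fixed importance sampling of the seed. We show that the best rate a consistent procedure can guarantee, over all simulators with given output distributions, is
$$\Gamma^*=\Big(\sum_{i=1}^d\frac1{\alpha_i\Delta_i}\Big)^{-1}.\tag{1}$$
Here $\Delta_i$ is a gap between means, and $\alpha_i$ is the exponential decay index of the tail of $X_i$ that can cause a false selection. As in Glynn and Juneja (2004), the allocation may be tuned to the distributions. If one of these tails is heavy, then $\Gamma^*=0$.

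Second, and this is our main result, a two-stage procedure that knows nothing about the simulator satisfies
$$\frac1n\log P(FS)\to-\infty$$
whenever $E|X_i|<\infty$ for all $i$. For heavy tails, one round of adaptivity thus moves the optimal rate from zero to infinity. The idea is to count a large output only if nearby seeds reproduce it, and to demand more reproductions from outputs with more influence on the estimate.

Third, the superexponential conclusion cannot be strengthened. For every consistent procedure and every sequence $a_n$ with $a_n/n\to\infty$, some simulator has $P(FS)>e^{-a_n}$ infinitely often.

The main result is asymptotic. The fast decay begins once the simulator is close in $L^1$ to a function that is constant on each of order $n$ strata of the seed space. For a model with many influential inputs this can require a very large budget. We give a finite-budget bound in terms of this approximation error, and show that its form is optimal for estimating a mean.

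The closest earlier work is Drew and Homem-de-Mello (2012). They obtain an infinite large deviations rate for one-dimensional stratified sampling of light-tailed integrands under regularity conditions, and our Lemma 1 extends that calculation. Sampling one point per stratum goes back to Haber (1966). It does not cure heavy tails: Pruss (1996) shows that its error probabilities are summable only for square integrable integrands. Kunsch and Rudolf (2019) study optimal confidence for integration over smoothness classes, and Dai and Chen (1997) study ordinal comparison with dependent outputs. Our procedure borrows two familiar devices, sampling in proportion to a pilot estimate of the integrand (Lepage 1978) and truncation in importance sampling (Ionides 2008). Our lower bounds use the gluing technique of slow convergence results such as Devroye (1982). To our knowledge, neither (1) nor a procedure with even exponential decay for all integrable simulators has appeared before.

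Section 2 sets up the model and analyzes stratified sample means. Section 3 proves (1). Section 4 presents the two-stage procedure and a stopping rule based on it. Section 5 shows the limits of further adaptivity.

### 2 RATE OF FALSE SELECTION UNDER STRATIFIED SEEDS

#### 2.1 Notation

A *simulator* is a vector $f=(f_1,\dots,f_d)$ of real Borel functions on $(0,1)$. We set $X_i=f_i(U)$, where the seed $U$ is uniform. A model that consumes finitely or countably many uniform variables has this form, since the binary digits of $U$ can be dealt out among them. All simulators in this paper satisfy the following assumption.

**Assumption 1** *$E|X_i|<\infty$ for $1\le i\le d$.*

A *procedure* $\pi$ with budget $n$ makes at most $n$ calls $(i,u)$, each returning $f_i(u)$, and then selects a population. Its choices are measurable functions of its own randomness $\omega$ and the outputs seen so far. It has no other access to $f$. It is *one-stage* if its calls depend only on $n$ and $\omega$. It is *two-stage* if it makes one such batch of calls, followed by a second batch that may depend on the outputs of the first.

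False selection means selecting a population whose mean is not minimal. A procedure is *consistent* if $P_f(FS)\to0$ as $n\to\infty$ for every simulator $f$. Its *rate* at $f$ is
$$\Gamma(\pi,f)=\liminf_{n\to\infty}-\frac1n\log P_f(FS).$$

In Sections 2 and 3 the given distributions satisfy $\mu_1<\mu_2\le\dots\le\mu_d$. For $j\ge2$ put $\Delta_j=\mu_j-\mu_1$, and put $\Delta_1=\Delta_2$. The relevant tail indices are
$$\alpha_1=\sup\{\theta\ge0:Ee^{\theta X_1}<\infty\},\qquad \alpha_j=\sup\{\theta\ge0:Ee^{-\theta X_j}<\infty\}\quad(j\ge2).$$
In (1) we use the conventions $1/0=\infty$ and $1/\infty=0$.

Divide $(0,1)$ into $m$ equal intervals, called *strata*. For an integrable function $h$, let $\bar h$ be the function that equals the average of $h$ on each stratum, and put
$$r_m(h)=\|h-\bar h\|_1.$$
This is a seminorm bounded by $2\|h\|_1$, and it tends to zero for uniformly continuous $h$. Such functions are dense in $L^1$, so
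$$r_m(h)\to0\quad\text{for every integrable }h.\tag{2}$$

#### 2.2 Stratified Sample Means

Fix $p_i>0$ with $\sum_i p_i=1$. The *stratified procedure* uses $m_i=\lfloor p_in\rfloor$ strata for population $i$ and draws one uniform seed from each, all independently. It selects a population with the smallest sample mean $\bar X_i$. It is consistent, because $E|\bar X_i-\mu_i|\le r_{m_i}(f_i)$.

**Lemma 1** *The rate of the stratified procedure is at least $\min_{1\le i\le d}p_i\alpha_i\Delta_i$.*

**Proof** Suppose that $Ee^{\theta X_i}<\infty$. Let $H_m$ be the stratum average of $e^{\theta f_i}$. With $m$ strata,
$$\Lambda_{i,m}(\theta):=\frac1m\log Ee^{m\theta\bar X_i}=\int_0^1\log H_m(u)\,du .$$
Jensen's inequality gives $\Lambda_{i,m}(\theta)\ge\theta\mu_i$. By (2), $H_m\to e^{\theta f_i}$ in $L^1$. For $t>0$ the map $x\mapsto\log(t+x)$ is Lipschitz on $[0,\infty)$, so
$$\limsup_m\Lambda_{i,m}(\theta)\le E\log(t+e^{\theta X_i}).$$
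Letting $t\downarrow0$ shows that $\Lambda_{i,m}(\theta)\to\theta\mu_i$. By convexity, the convergence is locally uniform in the interior of the set of such $\theta$.

For $j\ge2$ and $0<\theta<\min(p_1\alpha_1,p_j\alpha_j)$, Chernoff's bound now gives
$$P(\bar X_1\ge\bar X_j)\le\exp\big[m_1\Lambda_{1,m_1}(n\theta/m_1)+m_j\Lambda_{j,m_j}(-n\theta/m_j)\big]=e^{-n\theta\Delta_j+o(n)}.$$
By a union bound, the rate is at least $\min_{j\ge2}\Delta_j\min(p_1\alpha_1,p_j\alpha_j)$, which is the stated quantity. $\square$

### 3 OPTIMAL ONE-STAGE RATE

Let $\mathcal S$ be the set of simulators with the given distributions of $X_1,\dots,X_d$. In the worst case over $\mathcal S$, no one-stage design and selection rule improves on stratification with the best allocation.

**Theorem 1** *Let Assumption 1 hold and let $\mu_1<\mu_2\le\dots\le\mu_d$. For every consistent one-stage procedure $\pi$ there is an $f\in\mathcal S$, with at most countably many discontinuities, such that $\Gamma(\pi,f)\le\Gamma^*$. Moreover,*
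$$\sup_\pi\ \inf_{f\in\mathcal S}\Gamma(\pi,f)=\Gamma^*,$$
*where the supremum is over consistent one-stage procedures. If $0<\alpha_i<\infty$ for all $i$, it is attained by the stratified procedure with $p_i^*=\Gamma^*/(\alpha_i\Delta_i)$.*

Since $\sup_p\min_ip_i\alpha_i\Delta_i=\Gamma^*$, Lemma 1 reduces the theorem to its first assertion. We prove that assertion in Section 3.2.

**Example 1** For Gaussian or Bernoulli populations, every $\alpha_i$ is infinite, and so is $\Gamma^*$. For exponential populations, $\alpha_1=1/\mu_1$ and the other indices are infinite. Hence $\Gamma^*=\Delta_2/\mu_1$ for every $d$. With independent seeds, the optimal rate of Glynn and Juneja (2004) is at most $\Delta_2/\mu_1-\log(1+\Delta_2/\mu_1)$. That is quadratic in a small gap, whereas $\Gamma^*$ is linear.

**Example 2** If $X_1$ is lognormal or Pareto, then $\Gamma^*=0$. Adaptive allocation among the populations does not help. Indeed, suppose that each population has a list of $n$ seeds drawn in advance, and that a consistent procedure decides sequentially which of them to run. It can be reproduced by a one-stage procedure with budget $dn$. Its worst-case rate over $\mathcal S$ is therefore at most $d\Gamma^*=0$.

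#### 3.1 Two Lemmas

These lemmas apply to arbitrary adaptive procedures, whose final decision may be a selection or an estimate. Both use the following fact. If $f'$ agrees with $g$ at every call of the run determined by $(\omega,g)$, then $(\omega,f')$ produces the same run.

**Lemma 2** *Fix a budget and a set $D$ of decisions. Let $g_\tau$ be a simulator that depends measurably on a random parameter $\tau$. Let $f^1,f^2,\dots$ be random simulators, with $(\tau,f^1,f^2,\dots)$ independent of $\omega$. Let $B$ be the event that the run on $g_\tau$ ends in $D$, and assume $P(B)>0$. Suppose that, almost surely,*
$$\liminf_{M\to\infty}P\big(f^M=g_\tau\text{ at every call of the run on }g_\tau\mid\omega,\tau\big)\ge\kappa\beta^K,$$
*where $\kappa,\beta\in(0,1]$ and $K=K(\omega,\tau)\ge0$ is bounded. Then some realization $f'$ of some $f^M$ satisfies*
$$P_{f'}(D)\ge\tfrac12\,\kappa\,P(B)\,\beta^{EK/P(B)}.$$

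**Proof** Fatou's lemma and Jensen's inequality give
$$\liminf_ME\,P_{f^M}(D)\ge\kappa E[\beta^K;B]\ge\kappa P(B)\beta^{E[K\mid B]}.$$
Finally, $E[K\mid B]\le EK/P(B)$. $\square$

**Lemma 3** *Let Borel sets $O_t$ decrease to the empty set as $t\downarrow0$. Fix a budget, and suppose that $P_f(D)>0$. For all small $t$, every simulator $f'$ that equals $f$ outside $O_t$ satisfies $P_{f'}(D)\ge P_f(D)/2$.*

**Proof** A run on $f$ uses finitely many seeds. The probability that one of them lies in $O_t$ therefore tends to zero. $\square$

#### 3.2 Proof of Theorem 1

We may assume that $\Gamma^*<\infty$. The plan is to move some extreme outputs into short intervals that the procedure samples lightly.

*Step 1: choosing a population and a location.* Let $\nu_{i,n}(A)$ be $1/n$ times the expected number of calls $(i,u)$ with $u\in A$. These measures do not depend on the simulator, because the procedure is one-stage. Choose an infinite set $\mathcal N$ of budgets along which each $\nu_{i,n}$ converges weakly on $[0,1]$ to a measure $\nu_i$. The total masses $p_i$ of these limits satisfy $\sum_ip_i\le1$.

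Some $i$ has $\alpha_i<\infty$ and $p_i\alpha_i\Delta_i\le\Gamma^*$. This is clear if some $\alpha_i=0$. Otherwise its failure would give $\sum_ip_i>\Gamma^*\sum_i1/(\alpha_i\Delta_i)=1$. Fix such an $i$, and drop the subscript from $p_i,\alpha_i,\Delta_i,\nu_i$.

The distribution function of $\nu$ is differentiable almost everywhere, and its derivative integrates to at most $p$. Choose $u_0\in(0,1)$ at which the derivative exists and is at most $p$. Then
$$\nu([u_0+s,u_0+2s])\le(p+o(1))s\quad\text{as }s\downarrow0.\tag{3}$$
For $0<t<(1-u_0)/2$, put $O_t=(u_0,u_0+t)\cup(1-t,1)$.

Let $Y=X_1$ if $i=1$, and $Y=-X_i$ otherwise. Let $Q$ be the quantile function of $Y$. Represent every population other than $i$ by its quantile function. Represent population $i$ by a function $h$ if $i=1$, and by $-h$ otherwise. We identify the simulator with $h$. Let $D$ be the set of selections other than population 1. If $\int h>EY+\Delta$, then population 1 is not best, and consistency gives $P_h(D)\to1$.

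*Step 2: one perturbation.* For $0<\epsilon<1/2$, put
$$\gamma(\epsilon)=-\log(1-\epsilon)+\frac{(p+\epsilon)(\Delta+\epsilon)(\alpha+2\epsilon)}{1-\epsilon}.$$
Suppose that $h$ has the distribution of $Y$ and equals $Q$ on $O_t$. We claim that, for each sufficiently large $n\in\mathcal N$, there is an $h'$ with
$$P_{h'}(D)\ge\tfrac14e^{-n\gamma(\epsilon)}\quad\text{at budget }n.\tag{4}$$
The function $h'$ is obtained from $h$ by exchanging its values, by translation, on finitely many disjoint pairs of intervals whose closures lie in $O_t$.

Since $Ee^{\theta Y}=\infty$ for $\theta>\alpha$, there are arbitrarily large $v$ with $P(Y\ge v)\ge e^{-(\alpha+\epsilon)v}$. For such a $v$, set
$$s=\frac{\Delta+\epsilon}{v},\qquad L=\lceil e^{(\alpha+\epsilon)v}\rceil,\qquad\rho=\frac sL,$$
$$S=[u_0+s,u_0+2s),\qquad R=[1-2\rho,1-\rho).$$
Take $v$ so large that $s<1/2$, the closures of $S$ and $R$ lie in $O_t$, and
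$$\int_S|Q|<\epsilon,\qquad\nu([u_0+s,u_0+2s])<(p+\epsilon)s,\qquad\log(L/\epsilon)\le(\alpha+2\epsilon)v.\tag{5}$$
The middle condition is available by (3). Since $2\rho<P(Y\ge v)$, we have $Q\ge v$ on $R$.

Cut $S$ into half-open intervals $S_1,\dots,S_L$ of length $\rho$. Let $\tau$ be uniform on $[0,\rho)^L$. Define $\phi_\tau:S\to R$ by translating $S_l$ onto $R$ and then rotating by $\tau_l$ modulo $\rho$. Put $g_\tau=Q\circ\phi_\tau$ on $S$, and $g_\tau=h$ elsewhere. This function is integrable, and
$$\int g_\tau\ge EY+vs-\int_S|Q|>EY+\Delta.$$
Let $B$ be the event that the run on $g_\tau$ ends in $D$. Consistency and bounded convergence give $P(B)\ge1-\epsilon$ for large $n$. Let $K$ count the calls to population $i$ with seeds in $S$. By (5) and weak convergence, $EK\le n(p+\epsilon)s$ for large $n\in\mathcal N$. Fix an $n$ with both properties.

Cut $R$ into $M$ equal cells and label them independently. A cell receives label $0$ with probability $1-\epsilon$, and each label $l\in\{1,\dots,L\}$ with probability $\epsilon/L$. For each cell $C$ with label $l\ge1$, exchange the values of $h$ on $C$ and on $S_l\cap\phi_\tau^{-1}(C)$ through $\phi_\tau$. Call the result $h^M$. It has the distribution of $Y$, and it agrees with $g_\tau$ at the following seeds:

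- every $u\notin S\cup R$;
- every $u\in R$ whose cell has label $0$;
- every $u\in S_l$ for which the cell of $\phi_\tau(u)$ has label $l$.

Consider the distinct seeds at which population $i$ is called. They do not depend on $\tau$, because the procedure is one-stage. Hence, almost surely, the images under $\phi_\tau$ of those in $S$ differ from each other and from those in $R$. For large $M$, all these points lie in different cells. Lemma 2 therefore applies with $\kappa=(1-\epsilon)^n$ and $\beta=\epsilon/L$. It yields an $h'$ with
$$P_{h'}(D)\ge\tfrac12(1-\epsilon)^{n+1}\exp\Big[-\frac{n(p+\epsilon)s\log(L/\epsilon)}{1-\epsilon}\Big].$$
Together with (5), this proves (4).

*Step 3: gluing.* Start with $h_0=Q$ and any admissible $t_0$. Given $h_{k-1}$, equal to $Q$ on $O_{t_{k-1}}$, apply Step 2 with $\epsilon_k=1/(k+2)$. This gives a function $h_k$ and a budget $n_k\ge k$ that satisfy (4). Choose $t_k<t_{k-1}/2$ so small that $O_{t_k}$ misses all intervals exchanged so far, and that Lemma 3 applies to $h_k$ at budget $n_k$.

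Let $h_\infty$ result from performing all the exchanges. They act on disjoint intervals, so $h_\infty$ has the distribution of $Y$. These intervals accumulate only at $u_0$ and $1$, and $Q$ is monotone, so $h_\infty$ has at most countably many discontinuities. Since $h_\infty=h_k$ outside $O_{t_k}$,
$$P_{h_\infty}(FS)\ge\tfrac18e^{-n_k\gamma(\epsilon_k)}\quad\text{at budget }n_k.$$
Finally, $\gamma(\epsilon_k)\to p\alpha\Delta\le\Gamma^*$. $\square$

### 4 A TWO-STAGE PROCEDURE WITH INFINITE RATE

In the preceding proof, the procedure cannot tell an interval filled with large outputs from one in which it happened to hit a few. A second stage can check the interval again. The difficulty is that the first stage may produce many false alarms, of any size, and these compete for the second-stage budget. We deal with this by checking outputs in increasing order of magnitude, with effort that depends only on the mass accumulated so far.

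We describe the method for one integrable function $h$, using $m$ strata.

**Stage 1.** Draw an independent uniform seed $U_c$ from each stratum $c$, and put $y_c=\min(|h(U_c)|,m)$. Renumber the strata so that $y_1\le\dots\le y_m$. Put $s_0=0$ and $s_c=(y_1+\dots+y_c)/m$.

**Stage 2.** From stratum $c$ draw
$$k_c=1+\Big\lfloor\frac{y_c}{(1+s_c)^2}\Big\rfloor$$
further independent uniform seeds. Truncate their outputs to $[-y_c,y_c]$, obtaining $\xi_{c,1},\dots,\xi_{c,k_c}$.

**Estimate.** Put $T_0=0$ and
$$T_c=\frac1m\sum_{j\le c}\frac1{k_j}\sum_{l\le k_j}|\xi_{j,l}|.$$
The *shortfall* $s_c-T_c$ is the mass that Stage 1 reported in the first $c$ strata and Stage 2 did not reproduce. It is nondecreasing in $c$. Let $\hat c$ be the largest $c\in\{0,\dots,m\}$ with $s_c-T_c\le1$. On stratum $c$, let $\hat h$ be the average of the $\xi_{c,l}$ if $c\le\hat c$, and zero otherwise. The estimated mean is $\int\hat h$.

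The method uses at most $3m$ calls, because
$$\sum_c\frac{y_c}{(1+s_c)^2}=m\sum_c\frac{s_c-s_{c-1}}{(1+s_c)^2}\le m\int_0^\infty\frac{ds}{(1+s)^2}=m.$$
The *two-stage procedure* applies it to every $f_i$ with $m=\lfloor n/(3d)\rfloor$, and selects a population with the smallest estimated mean.

**Theorem 2** *For every integrable $h$ and every $\epsilon>0$,*
$$\lim_{m\to\infty}\frac1m\log P\big(\|\hat h-h\|_1>\epsilon\big)=-\infty.\tag{6}$$
*Consequently, for every simulator that satisfies Assumption 1, the two-stage procedure has*
$$\lim_{n\to\infty}\frac1n\log P(FS)=-\infty.$$

The theorem follows from a finite-budget bound. The numbers $\eta$ and $b$ below belong to the analysis and are not inputs to the procedure.

**Proposition 1** *Let $0<\eta\le1/2$. Let $b\ge(\|h\|_1+4)^2$ satisfy $\int(|h|-b)^+\le\eta$. Then, for $m>2b$,*
$$P\big(\|\hat h-\bar h\|_1>4\eta\big)\le2\Big(\frac{e\,r_m(h)}{\eta}\Big)^{\eta m/(2b)}.\tag{7}$$
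*The same bound holds for $P(|\int\hat h-\int h|>4\eta)$.*

We use the following standard form of Chernoff's bound.

**Lemma 4** *Let $W$ be a finite sum of independent variables with values in $[0,w]$, and suppose that $EW\le r$. Then $P(W>\eta)\le(er/\eta)^{\eta/w}$ for $\eta>0$.*

**Proof** We may assume that $0<r<\eta$. For $\theta>0$, convexity shows that each summand $\zeta$ satisfies $Ee^{\theta\zeta/w}\le\exp(e^\theta E\zeta/w)$. Hence $P(W>\eta)\le\exp[(e^\theta r-\theta\eta)/w]$. Take $e^\theta=\eta/r$. $\square$

**Proof of Proposition 1** Write $A=\|h\|_1$. Let $\bar h_c$ be the average of $h$ on stratum $c$, and let $x_c$ be $\bar h_c$ truncated to $[-y_c,y_c]$. Note that $m^{-1}\sum_c|x_c|\le A$. Stage 1 determines the indices
$$c_0=\#\{c:y_c\le2b\},\qquad c_1=\max\{c:s_c\le A+3\}.$$
Put $e_c=\min(|h(U_c)-\bar h_c|,2b)$, and define
$$W_1=\frac1m\sum_{c=1}^me_c,\qquad W_2=\sum_{c\le c_1}\sum_{l\le k_c}\frac{|\xi_{c,l}-x_c|}{mk_c}.$$

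*Step 1: both sums are small.* In the original numbering of the strata, the terms of $W_1$ are independent and lie in $[0,2b/m]$. Also $EW_1\le r_m(h)$.

For $c\le c_1$ we have $y_c/k_c\le(1+s_c)^2\le(A+4)^2\le b$. Given Stage 1, the terms of $W_2$ are therefore independent and lie in $[0,2b/m]$. Truncation is a contraction, so the conditional mean of $W_2$ is at most $r_m(h)$.

By Lemma 4, the probability that $W_1>\eta$ or $W_2>\eta$ is at most the right side of (7). From now on assume that $W_1\le\eta$ and $W_2\le\eta$.

*Step 2: the cutoff satisfies $c_0\le\hat c\le c_1$.* Since $m>2b$, we have $c\le c_0$ exactly when $|h(U_c)|\le2b$. For these strata $y_c=|h(U_c)|$, and so
$$y_c-|x_c|=(y_c-|\bar h_c|)^+\le e_c.$$
Summing gives $s_{c_0}\le A+W_1$, and hence $c_0\le c_1$. It then also gives
$$s_{c_0}-T_{c_0}\le W_1+W_2\le1,$$
so $\hat c\ge c_0$.

If $c_1=m$, then $\hat c\le c_1$ trivially. Otherwise $s_{c_1+1}>A+3$. The increments of $s_c$ are at most one, so $s_{c_1}>A+2$. On the other hand, $T_{c_1}\le A+W_2\le A+1/2$. The shortfall at $c_1$ thus exceeds one, and $\hat c<c_1$.

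*Step 3: little mass is lost.* The numbers $x_c$ and $\bar h_c$ never have opposite signs, and $|x_c|\le|\bar h_c|$. Step 2 therefore gives
$$\|\hat h-\bar h\|_1\le W_2+\frac1m\sum_c\big(|\bar h_c|-1_{\{c\le\hat c\}}|x_c|\big)\le W_2+\frac1m\sum_c\ell_c,$$
where $\ell_c=|\bar h_c|-1_{\{c\le c_0\}}|x_c|$. We claim that
$$\ell_c\le e_c+2(|\bar h_c|-b)^+.\tag{8}$$
If $c\le c_0$, then $\ell_c=(|\bar h_c|-|h(U_c)|)^+$. This is at most $|h(U_c)-\bar h_c|$, and also at most $2b+(|\bar h_c|-2b)^+$, which gives (8). If $c>c_0$, then $|h(U_c)|>2b$, so $e_c\ge2b-|\bar h_c|$. In this case (8) follows from
$$\ell_c=|\bar h_c|=(2b-|\bar h_c|)+2(|\bar h_c|-b).$$

Averaging (8) and applying Jensen's inequality within each stratum yields
$$\|\hat h-\bar h\|_1\le W_2+W_1+2\int(|h|-b)^+\le4\eta.$$
This proves (7). The last assertion follows from $\int\bar h=\int h$. $\square$

**Proof of Theorem 2** Take $\eta=\min(\epsilon/5,1/2)$. Integrability provides a finite $b$, independent of $m$, that meets the conditions of Proposition 1. For large $m$ we have $r_m(h)\le\eta$, and then $\|\hat h-h\|_1>\epsilon$ implies $\|\hat h-\bar h\|_1>4\eta$. Hence
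$$\frac1m\log P(\|\hat h-h\|_1>\epsilon)\le\frac{\log2}m+\frac\eta{2b}\log\frac{e\,r_m(h)}\eta.$$
The right side tends to $-\infty$ by (2), which proves (6).

If all means are equal, false selection is impossible. Otherwise it requires some estimated mean to be wrong by at least half the smallest positive gap. A union bound over the populations completes the proof. $\square$

The theorem immediately gives a quick stopping rule with an asymptotic guarantee.

**Corollary 1** *Fix any $c>0$, and run the two-stage procedure with $n=\lceil c\log(1/\delta)\rceil$. For every simulator that satisfies Assumption 1, there is a $\delta_0>0$, depending on the simulator and on $c$, such that $P(FS)\le\delta$ for all $\delta<\delta_0$.*

**Example 3** Suppose that each output is a Lipschitz function of $q$ independent inputs generated by inversion, and that the inputs have a finite moment of some order $a>1$. Project completion times and finite-horizon waiting times in a single-server queue, with Pareto durations, are of this kind. Deal the digits of the seed cyclically among the inputs, and round $m$ down to a power of $2^q$. The strata are then cubes of side $1/M$, where $M=m^{1/q}$.

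Truncating the monotone quantile function $Q$ of an input at $\pm z$ gives
$$r_M(Q)\le2z/M+2z^{1-a}\int|Q|^a.$$
Taking $z=M^{1/a}$ shows that $r_m(f_i)=O(m^{-(1-1/a)/q})$. By (7), $P(FS)\le e^{-cn\log n}$ for some $c>0$ and all large $n$. The procedure is told neither $a$ nor the Lipschitz constant.

**Remark** Statement (6) recovers the whole function. It therefore applies to any performance measure that is continuous on $L^1$, such as conditional value-at-risk. Its proof also works for Bochner integrable $h$ with values in a separable Banach space. Replace absolute values by norms, and truncation by radial projection onto a ball. That projection is 2-Lipschitz, so the only change is that $2r_m(h)$ replaces $r_m(h)$ in (7).

For instance, suppose that one call returns an entire continuous cost function on a compact metric space of designs, and that its supremum norm is integrable. Then, for each $\epsilon>0$, a minimizer of the estimated cost is $\epsilon$-optimal except with superexponentially small probability.

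### 5 LIMITS OF FURTHER ADAPTIVITY

Theorem 2 gives no speed at which $n^{-1}\log P(FS)$ diverges. We now show that no procedure can supply one, even with fully sequential calls and light-tailed outputs.

**Theorem 3** *Let $d\ge2$ and $a_n/n\to\infty$. For every consistent procedure there is a simulator such that $P(FS)>e^{-a_n}$ for infinitely many $n$. The simulator can be taken to have a unique best population, at most countably many discontinuities, and $Ee^{X_i^2}<\infty$ for all $i$.*

The bound (7) also has the right form for estimating a mean, even when the outputs have a known bound.

**Proposition 2** *Let $J$ divide $m$, let $b>0$ and $\eta=b/(16J)$, and let $0<r<16\eta$. For every estimator $\hat\mu$ that makes at most $n$ adaptive calls, there is a step function $h$ with $0\le h\le b$, $\int h\le16\eta$ and $r_m(h)\le r$, such that*
$$P\Big(\Big|\hat\mu-\int h\Big|>4\eta\Big)\ge\frac14\Big(\frac r{32\eta}\Big)^{32\eta n/b}.$$

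When $\eta\le1/2$, $b\ge144$, $m>2b$ and $n=3m$, Proposition 1 applies to all such $h$. For small $r/\eta$, both exponents are then of order $(n\eta/b)\log(\eta/r)$.

Both proofs use the following random set. Given an interval $S$ and $\beta\in(0,1)$, cut $S$ into $M$ equal cells and view each cell as a circle. From each cell take an independent, uniformly placed arc of relative length $\beta$. Call the union $A^M(S,\beta)$. Its length is $\beta|S|$. Any $k$ distinct points of $S$ lie in different cells for large $M$, and then all belong to $A^M(S,\beta)$ with probability $\beta^k$.

**Proof of Theorem 3** Let $f_j\equiv1$ for $j\ge2$, and identify the simulator with its first component. Let $D$ be the set of selections other than population 1. Start with $h_0=0$ and $t_0=1$.

Suppose that $h_{k-1}$ is a nonnegative step function that vanishes on $(0,t_{k-1})$. Put
$$S_k=[t_{k-1}/2,t_{k-1}),\qquad v_k=2/|S_k|,\qquad\beta_k=2^{-k-2}e^{-v_k^2}.$$
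The function $g=h_{k-1}+v_k1_{S_k}$ has mean at least 2, so $P_g(D)\to1$. Every sufficiently large $n$ therefore satisfies both $P_g(D)\ge1/2$ and $\beta_k^n/8>e^{-a_n}$. Choose such a budget $n_k\ge k$.

Apply Lemma 2 to the functions $h_{k-1}+v_k1_{A^M(S_k,\beta_k)}$, with $\kappa=\beta_k^{n_k}$ and $K=0$. It gives a realization $h_k$ with $P_{h_k}(D)\ge\beta_k^{n_k}/4$ at budget $n_k$. Choose $t_k\le t_{k-1}/2$ so that Lemma 3 applies to $h_k$ at this budget, with $O_t=(0,t)$.

Let $f_1=\lim_kh_k$. Its steps accumulate only at zero, and
$$EX_1=2\sum_k\beta_k\le\tfrac12,\qquad Ee^{X_1^2}\le1+\sum_k\beta_ke^{v_k^2}<\infty.$$
Thus population 1 is the unique best. Since $f_1=h_k$ outside $(0,t_k)$, at budget $n_k$ we have $P(FS)\ge\beta_k^{n_k}/8>e^{-a_{n_k}}$. $\square$

The budgets $n_k$ in this proof may be taken from any prescribed infinite set. Hence no consistent procedure satisfies the conclusion of Corollary 1 with a deterministic budget $n(\delta)\to\infty$ that is $o(\log(1/\delta))$.

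**Proof of Proposition 2** Run the estimator on $g\equiv0$, and let $B=\{\hat\mu\le4\eta\}$. If $P(B)<1/2$, take $h=0$.

Otherwise cut $(0,1)$ into $J$ equal intervals. For one of them, say $S$, the number $K$ of calls in $S$ during this run satisfies $EK\le n/J$. Put $\beta=r/(32\eta)<1/2$, and let $h^M$ equal $b$ on $S\setminus A^M(S,\beta)$ and zero elsewhere. Its mean is $16\eta(1-\beta)>8\eta$. Since $b1_S$ is constant on each stratum,
$$r_m(h^M)\le2\|h^M-b1_S\|_1=2b\beta/J=r.$$
Lemma 2, with $\kappa=1$, gives a realization $h$ with $P_h(\hat\mu\le4\eta)\ge\frac14\beta^{2n/J}$. On this event the error exceeds $4\eta$, and $2n/J=32\eta n/b$. $\square$
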